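# SCORE⁺ without Positive Dependence: With Exogenous Signals, LORD Loses at Most a Factor of Two and SAFFRON Can Lose a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCORE⁺ procedures of Kuang, Gang and Xia (2026) control the online false discovery rate (FDR) at level $\alpha$ when the null e-values are conditionally valid and satisfy a positive dependence condition. We ask what remains of this guarantee if positive dependence is dropped but the signals are *exogenous*: each null e-value is valid given the past and all non-null e-values. For deterministic weights and testing levels capped at one, we prove that SCORE⁺-LORD has FDR at most $2\alpha$ at every fixed time. For small $\alpha$ we construct examples with FDR above $5\alpha/4$. Under the analogous assumption on p-values, LORD++ has FDR at most $1.72\alpha$. SCORE⁺-SAFFRON admits no such bound. For every constant weight and fixed $\lambda\in(0,1)$, its worst-case FDR is $(1-\lambda+o(1))\,\alpha\log(1/\alpha)$ as $\alpha\to0$, even when all non-null e-values equal one constant. The cause is its discount for e-values below the rejection threshold. If the discount reaches only a factor $K$ below the threshold, the worst case is $(1-\lambda+o(1))\,\alpha\log\min\{K,1/\alpha\}$ as this minimum grows.

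## 1. Introduction

An online testing procedure decides each hypothesis in a stream before it sees the next one. Most such procedures follow Foster and Stine (2008): they pay for tests from an error budget, and discoveries replenish it. LORD++ (Javanmard and Montanari, 2018; Ramdas et al., 2017) and SAFFRON (Ramdas et al., 2018) keep their total payments below $\alpha$ times the current number of discoveries. They control the FDR under independence, and under a conditional form of positive dependence (Fisher, 2024).

For e-values, e-LOND (Xu and Ramdas, 2024) and e-LORD and e-SAFFRON (Zhang et al., 2025) avoid positive dependence by using a smaller budget. Kuang, Gang and Xia (2026) improve these procedures in two steps. SCORE refunds part of a payment when an e-value overshoots its threshold. SCORE⁺ then restores the larger budget, under an assumption called conditional positive quadrant dependence (CPQD). The authors show by simulation that SCORE⁺ can fail without CPQD. In their example a false discovery switches off all later signals, and they report no failure in the other settings they tried.

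This suggests that CPQD might be needed only to stop the nulls from influencing the signals. We therefore exclude that influence and leave the nulls otherwise free, subject to conditional validity. The LORD and SAFFRON versions of SCORE⁺, which have the same guarantee under CPQD, then behave very differently. Our contributions, for deterministic weights and levels capped at one, are as follows.

- **A constant factor for LORD.** With exogenous signals, SCORE⁺-LORD has FDR at most $2\alpha$ and LORD++ at most $1.72\alpha$. To our knowledge these are the first FDR bounds of order $\alpha$ for these procedures that use neither independence nor positive dependence among the nulls.

- **The factor cannot be removed.** For small $\alpha$, the FDR of SCORE⁺-LORD can exceed $5\alpha/4$, and that of LORD++ can exceed $\alpha$. The non-null statistics in both examples are deterministic.

- **A sharp logarithm for SAFFRON.** For constant weights and fixed $\lambda$, exogeneity does not improve the worst-case FDR of SCORE⁺-SAFFRON to first order as $\alpha\to0$. We also find the first-order worst case in terms of how far below the threshold its discount reaches.

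We do not determine the exact constant for SCORE⁺-LORD, which lies between $5/4$ and $2$.

## 2. Problem Formulation

Hypothesis $H_j$ arrives with a statistic $e_j\ge0$, and the set $\mathcal H_0$ of true nulls is fixed. A procedure computes a level $\alpha_j$ from $e_1,\dots,e_{j-1}$, makes the decision $\delta_j=\mathbb I(e_j\ge1/\alpha_j)$, and pays a cost $C_j\ge0$ computed from $e_1,\dots,e_j$. Let $R_j$ and $V_j$ count the discoveries and the false discoveries up to time $j$. For a fixed horizon $t$,
$$\mathrm{FDP}(t)=\frac{V_t}{R_t\vee1},\qquad \mathrm{FDR}(t)=\mathbb E[\mathrm{FDP}(t)].$$
The target level is $\alpha\in(0,1)$.

Let $\mathcal F_j=\sigma(e_1,\dots,e_j)$. The e-values are *conditionally valid* if
$$\mathbb E[e_j\mid\mathcal F_{j-1}]\le1\qquad(j\in\mathcal H_0).\tag{1}$$
CPQD requires in addition that $e_j$ and $R_t$ be positively quadrant dependent given $\mathcal F_{j-1}$, for each null $j$. We replace it by the following condition. Let $\mathcal G_0=\sigma(e_k:k\notin\mathcal H_0)$ and $\mathcal G_j=\mathcal G_0\vee\mathcal F_j$.

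**Assumption 2.1 (exogenous signals).** For every $j\in\mathcal H_0$, $\ \mathbb E[e_j\mid\mathcal G_{j-1}]\le1$.

The assumption implies (1). Conversely, it follows from (1) when the null and non-null subsequences are independent. For example, the nulls may be background counts with conditional mean at most one and arbitrary serial dependence, while the anomalies come from a separate source. For p-values we use the statistic $e_j=1/p_j$, and the assumption means $\mathbb P(p_j\le u\mid\mathcal G_{j-1})\le u$ for all $u\in[0,1]$ and null $j$.

**The procedures.** Fix deterministic weights $\omega_j\in(0,1)$, a parameter $\lambda\in[0,1)$ and a *reach* $K\in[1,\infty]$. Define the wealth, level and cost by
$$S_j=\alpha(R_{j-1}\vee1)-\sum_{i<j}C_i,\qquad \alpha_j=\min\{1,(1-\lambda)\omega_jS_j\},\tag{2}$$
$$C_j=C(\alpha_j,e_j),\qquad C(a,e)=\left(\frac{a\,\{1-\lambda e\,\mathbb I(e\ge 1/(Ka))\}}{1-\lambda}-(ae-1)_+\right)_+ .\tag{3}$$
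The term $(ae-1)_+$ is the overshoot refund. The case $\lambda=0$ is SCORE⁺-LORD, and the case $\lambda>0$, $K=\infty$ is SCORE⁺-SAFFRON. For finite $K$, an e-value more than a factor $K$ below the threshold is treated as zero. Kuang et al. assume that levels stay below one, and we include the cap in (2) for that reason. It is inactive in all our examples.

LORD++ pays $C_j=\alpha_j$ and uses
$$\alpha_j=w_0\gamma_j+(\alpha-w_0)\gamma_{j-T_1}+\alpha\sum_{k\ge2}\gamma_{j-T_k}.$$
Here $0<w_0\le\alpha$, $T_k$ is the time of the $k$th discovery, $(\gamma_i)_{i\ge1}$ is a probability sequence, and $\gamma_i=0$ for $i\le0$. With *geometric weights*, $w_0=\alpha$ and $\gamma_i=\omega(1-\omega)^{i-1}$, this becomes $\alpha_j=\omega S_j$. SAFFRON with geometric weights uses $\alpha_j=(1-\lambda)\omega S_j$ and $C_j=\alpha_j\mathbb I(p_j>\lambda)/(1-\lambda)$, as long as its levels stay below $\lambda$ (Fisher, 2024).

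## 3. A General Bound via Guaranteed Discoveries

We use three properties of a procedure, each required for every input sequence.

- **(P1)** $\sum_{i\le j}C_i\le\alpha(R_{j-1}\vee1)$ for all $j$.
- **(P2)** $R_t$ is nondecreasing in each statistic.
- **(P3)** Replacing an unrejected statistic by zero changes no decision.

We also need each null test to be paid for on average:
$$\mathbb E[\delta_j\mid\mathcal G_{j-1}]\le\mathbb E[C_j\mid\mathcal G_{j-1}]\qquad(j\in\mathcal H_0).\tag{4}$$

**Lemma 3.1.** *The procedures (2)–(3) and LORD++ satisfy (P1) and (P2), and they satisfy (4) under Assumption 2.1. SCORE⁺-LORD and LORD++ also satisfy (P3) and $C_j\le1$.*

For null $j$, let $\theta_j\in[0,1]$ be the ratio of the left side of (4) to the right side, with $0/0=0$, and put $c_j=\theta_jC_j$. Put $c_j=0$ for non-null $j$. Define
$$U_j=\sum_{i\le j}c_i,\qquad D_j=U_j-V_j .$$
We call $D_j$ the *deficit*. It is a martingale, and it measures how far the false discoveries fall short of what has been paid for them. The next lemma says that the FDR can exceed $\alpha$ only if the denominator tends to grow when the deficit is positive.

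**Lemma 3.2.** *Let $(\mathcal G_j)$ be any filtration to which the statistics are adapted, and suppose that (P1) and (4) hold. Let $X_0\le\dots\le X_t$ be adapted, with $X_j\ge\alpha(R_j\vee1)$ and equality at $j=t$. Put $\tau_x=\min\{j\le t:X_j>x\}$, with $\min\emptyset=\infty$. Then*
$$\mathbb E[\mathrm{FDP}(t)\mid\mathcal G_0]\le\alpha\left(1+\int_{X_0}^\infty\mathbb E\big[D_{\tau_x}\mathbb I(\tau_x\le t)\mid\mathcal G_0\big]\,\frac{dx}{x^2}\right).\tag{5}$$

Exogeneity permits a choice of $X$ that looks ahead. Let $r_j$ be the number of discoveries made by time $t$ when every null statistic after time $j$ is replaced by zero. Under (P2), these $r_j$ discoveries are *guaranteed*, whatever the remaining nulls do. Set
$$X_j=\alpha(r_j\vee1).\tag{6}$$
Then $r_j$ is $\mathcal G_j$-measurable and nondecreasing in $j$, with $r_j\ge R_j$ and $r_t=R_t$. So Lemma 3.2 applies.

Under (P3), this process moves only at false discoveries. It therefore remains to bound the deficit up to the time $\rho_b$ of the $b$th false discovery.

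**Lemma 3.3.** *Suppose that (4) holds and $C_j\le1$. For every integer $b\ge1$ and every stopping time $\sigma\le\rho_b\wedge t$,*
$$\mathbb E[(D_\sigma)_+\mid\mathcal G_0]\le b\binom{2b}{b}4^{-b}.$$
*If the costs are predictable, the right side can be replaced by $b^{b+1}\exp(-b)/b!$.*

Inserting these bounds into (5) gives two series that can be summed exactly.

**Theorem 3.4.** *Suppose that a procedure satisfies (P1)–(P3) and $C_j\le1$, and that (4) holds for the filtration $(\mathcal G_j)$ of Section 2.*

*(a) $\mathrm{FDR}(t)\le2\alpha$ for all $t$, and $\mathrm{FDR}(t)\le\alpha$ for $t\le1/\alpha$.*

*(b) If the costs are predictable, then $\mathrm{FDR}(t)\le(\exp(1)-1)\,\alpha$ for all $t$.*

*(c) On the event $\alpha r_0\ge1$,*
$$\mathbb E[\mathrm{FDP}(t)\mid\mathcal G_0]\le\alpha\left(1+\frac{2}{\sqrt{\pi\lfloor\alpha r_0\rfloor}}\right).$$

## 4. Applications and Lower Bounds

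### 4.1 SCORE⁺-LORD and LORD++

Lemma 3.1 and Theorem 3.4 give the following guarantee.

**Corollary 4.1.** *Under Assumption 2.1, SCORE⁺-LORD with deterministic weights and levels capped at one satisfies $\mathrm{FDR}(t)\le2\alpha$ for all $t$. Under the p-value version of the assumption, LORD++ satisfies $\mathrm{FDR}(t)<1.72\alpha$ for all $t$.*

Thus halving the nominal level gives finite-sample FDR control without CPQD, while keeping both the refund and the larger budget. Some correction is necessary.

**Theorem 4.2.** *There are streams satisfying Assumption 2.1, with deterministic non-null e-values, for which the following hold at a suitable horizon $t$.*

*(a) For every sufficiently small $\alpha$, SCORE⁺-LORD with suitable deterministic weights has $\mathrm{FDR}(t)>5\alpha/4$.*

*(b) Fix a sufficiently large $x$. For every sufficiently small $\alpha$, SCORE⁺-LORD with constant weight $\omega=\alpha^2$ has $r_0=\lceil x/\alpha\rceil$, uses only levels of order $O(\alpha)$, and satisfies*
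$$\mathrm{FDR}(t)\ge\alpha\left(1+\frac1{3\sqrt x}\right).$$
*The same is true of LORD++ with geometric weights, applied to $p_j=\min\{1,1/e_j\}$.*

In (a), a small overshoot at one null decides whether the next block of signals is detected. The overshoot occurs only when the current FDP is low, so high values of the FDP are preserved and low ones are averaged away. This example uses some levels close to one.

Part (b) needs neither large levels nor overshoot at the nulls. It also shows that the order $(\alpha r_0)^{-1/2}$ in Theorem 3.4(c) cannot be improved.

### 4.2 SCORE⁺-SAFFRON and SAFFRON

The SAFFRON discount violates (P3). A null e-value equal to $1$ is cheaper than one equal to $0$, although neither is rejected and both are valid. The nulls can therefore steer the wealth without causing any false discovery. The next theorem measures the resulting loss.

**Theorem 4.3.** *Fix $\lambda\in(0,1)$, consider the procedure (2)–(3), and put $L=\min\{K,1/\alpha\}$.*

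*(a) Under Assumption 2.1, for all deterministic weights and all $t$,*
$$\mathrm{FDR}(t)\le\alpha\left\{(1-\lambda)\log L+3+\sqrt{\frac2{1-\lambda}}\right\}.$$
*Under (1) alone, the same bound holds with $1/\alpha$ in place of $L$.*

*(b) Fix a constant weight $\omega\in(0,1)$. Let $F(\alpha,K)$ be the supremum of $\mathrm{FDR}(t)$ over all horizons, null sets and streams satisfying Assumption 2.1. Then*
$$F(\alpha,K)=(1-\lambda+o(1))\,\alpha\log L\qquad\text{as }L\to\infty .$$
*The lower bound uses deterministic non-null e-values, which are all equal when $K=\infty$.*

*(c) For every constant weight and every $\alpha<\lambda/3$,*
$$F(\alpha,\infty)\ge\Psi\big(1-\exp\{-(1-\lambda)\alpha\}\big),\qquad \Psi(p)=\frac{p\,\{\log(1/p)-1+p\}}{(1-p)^2}.$$
*The same lower bound holds for SAFFRON with geometric weights under the p-value version of Assumption 2.1.*

The failure is visible at ordinary parameter values. Kuang et al. use $\alpha=0.05$, $\lambda=0.5$ and $\omega=0.05$ in their first simulation. At these values, (c) gives a stream with constant non-null e-values and FDR above $0.07$.

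There is also a discontinuity at $\lambda=0$. With $K=\infty$, the worst-case ratio $\mathrm{FDR}/\alpha$ is at most $2$ when $\lambda=0$. For every $\lambda>0$ it is unbounded as $\alpha\to0$.

### 4.3 Connection to Existing Work

The closest guarantees are those of Fisher (2024) and Kuang et al. (2026), which give FDR at most $\alpha$ under conditional positive dependence. Our examples show that Assumption 2.1 does not imply CPQD. The process (6) is a sequential version of the leave-one-out argument of Javanmard and Montanari (2018) and Ramdas et al. (2017). That argument alters one null and relies on independence. We alter all future nulls and use a martingale. The monotonicity in Lemma 3.1 is essentially Proposition A.2 of Kuang et al.

Other methods avoid positive dependence by changing the procedure. SupLORD (Xu and Ramdas, 2022) uses different rewards and needs only conditional superuniformity. The closure and donation methods of Xu, Fischer and Ramdas (2026) improve e-LOND under arbitrary dependence. These results do not bound the FDR of SCORE⁺ or LORD++.

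The rate $\alpha\log(1/\alpha)$ is familiar from two other settings. Su (2018) obtains it for the Benjamini–Hochberg procedure when the non-nulls adapt to the nulls. Fischer, Xu and Ramdas (2024) obtain it for an online version under optional stopping. Ending all discoveries after a false one is also the idea of the stress test of Kuang et al., and stopping a running ratio when it is high goes back to Chow and Robbins (1965). Our examples use these mechanisms. What is new is that the horizon and the signals are fixed in advance, so the stopping must be carried out through the procedure's own wealth.

## 5. Conclusion

With exogenous signals, deterministic weights and levels at most one, CPQD can be removed from the guarantee for SCORE⁺-LORD at a price between $5/4$ and $2$. For SCORE⁺-SAFFRON with constant weights, the price is $(1-\lambda+o(1))\log(1/\alpha)$. An overshoot refund responds to a null only when that null is rejected, which limits how often the nulls can redirect the procedure. A discount below the threshold removes this limit. The exact constants for SCORE⁺-LORD and LORD++ remain open.

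## References

- Chow, Y. S. and Robbins, H. (1965). On optimal stopping rules for $s_n/n$. *Illinois Journal of Mathematics* 9.
- Fischer, L., Xu, Z. and Ramdas, A. (2024). An online generalization of the (e-)Benjamini–Hochberg procedure. arXiv:2407.20683.
- Fisher, A. (2024). Online false discovery rate control for LORD++ and SAFFRON under positive, local dependence. *Biometrical Journal* 66. arXiv:2110.08161.
- Foster, D. P. and Stine, R. A. (2008). α-investing: a procedure for sequential control of expected false discoveries. *JRSS B* 70.
- Javanmard, A. and Montanari, A. (2018). Online rules for control of false discovery rate and false discovery exceedance. *Annals of Statistics* 46.
- Kuang, Q., Gang, B. and Xia, Y. (2026). SCORE: A unified framework for overshoot refund in online FDR control. *ICML*. arXiv:2601.20386.
- Ramdas, A., Yang, F., Wainwright, M. J. and Jordan, M. I. (2017). Online control of the false discovery rate with decaying memory. *NeurIPS*.
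- Ramdas, A., Zrnic, T., Wainwright, M. J. and Jordan, M. I. (2018). SAFFRON: an adaptive algorithm for online control of the false discovery rate. *ICML*.
- Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.
- Xu, Z., Fischer, L. and Ramdas, A. (2026). Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792.
- Xu, Z. and Ramdas, A. (2022). Dynamic algorithms for online multiple testing. *MSML*. arXiv:2010.13953.
- Xu, Z. and Ramdas, A. (2024). Online multiple testing with e-values. *AISTATS*. arXiv:2311.06412.
- Zhang, Y., Wei, Z., Ren, H. and Zou, C. (2025). e-GAI: e-value-based generalized α-investing for online false discovery rate control. *ICML*. arXiv:2506.01452.

## Appendix A. Proofs

In the proofs of upper bounds, all probabilities and expectations are conditional on $\mathcal G_0$.

### A.1 Proof of Lemma 3.1

For (2)–(3) we have $0\le C_j\le\alpha_j/(1-\lambda)\le\omega_jS_j$ and
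$$S_{j+1}=S_j-C(\alpha_j,e_j)+\alpha\,\delta_j\,\mathbb I(R_{j-1}\ge1).\tag{7}$$
By induction $S_j>0$, and (P1) follows from $C_j\le S_j$.

The function $C(a,e)$ is nonincreasing in $e$. The expression inside its outer positive part is $a/(1-\lambda)$ minus a nondecreasing function of $a$. Hence $C(a',e)-C(a,e)\le(a'-a)/(1-\lambda)$ for $a'\ge a$. Since $\alpha_j$ is a nondecreasing, $(1-\lambda)$-Lipschitz function of $S_j$, the difference $S_j-C(\alpha_j,e_j)$ is nondecreasing in $(S_j,e_j)$. So is $\delta_j$. Induction on (7) shows that $S_{j+1}$ and $R_j$ are nondecreasing in all inputs, which gives (P2).

Put $O_j=(\alpha_je_j-1)_+$. As in Kuang et al., $\delta_j\le\min\{1,\alpha_je_j\}=\alpha_je_j-O_j$. Also $C_j\ge\alpha_j(1-\lambda e_j)/(1-\lambda)-O_j$. Therefore
$$\delta_j-C_j\le\frac{\alpha_j(e_j-1)}{1-\lambda},\tag{8}$$
which gives (4). If $\lambda=0$, then $C_j\le\alpha_j\le1$, and every unrejected e-value costs exactly $\alpha_j$. This gives (P3).

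For LORD++, summing the levels gives (P1), and $C_j=\alpha_j\le\alpha$. Each level is a nondecreasing function of the past decisions alone, which gives (P2) and (P3). Superuniformity gives (4). ∎

### A.2 Proof of Lemma 3.2

By (P1),
$$U_j\le\sum_{i\le j}C_i\le X_{j-1}.\tag{9}$$
Hence $\mathrm{FDP}(t)/\alpha=V_t/X_t\le1-D_t/X_t$. Summation by parts gives
$$-\frac{D_t}{X_t}=-\sum_{j=1}^t\frac{D_j-D_{j-1}}{X_{j-1}}+\sum_{j=1}^tD_j\left(\frac1{X_{j-1}}-\frac1{X_j}\right).$$
All terms are bounded, and the first sum has mean zero because $D$ is a martingale. Since $\tau_x=j$ exactly when $X_{j-1}\le x<X_j$, the second sum equals $\int_{X_0}^\infty D_{\tau_x}\mathbb I(\tau_x\le t)\,x^{-2}\,dx$. Fubini's theorem completes the proof. ∎

### A.3 Proof of Lemma 3.3

Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean one, with a law chosen below. Put
$$Z_k=\sum_{i\le k}(\xi_i-1),\qquad f_k(d)=\mathbb E(d+Z_k)_+.$$
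Each $f_k$ is convex, and $d_+=f_0(d)\le f_1(d)\le\cdots$ by Jensen's inequality. We show that $f_{b-V_j}(D_j)$, stopped at $\rho_b$, is a supermartingale. Optional stopping then gives $\mathbb E(D_\sigma)_+\le f_b(0)$.

Nothing changes at a non-null step. For a null step, it suffices to show that
$$\mathbb E f_{k-\delta}(d+c-\delta)\le f_k(d)\tag{10}$$
whenever $k\ge1$ and the random variables $\delta\in\{0,1\}$ and $c\in[0,1]$ have the same mean.

**General costs.** Take $\mathbb P(\xi_i=n)=2^{-n-1}$ for $n\ge0$. By lack of memory,
$$f_{k-1}(d-1)+f_k(d+1)=2f_k(d).$$
By convexity in $c$, the left side of (10) is at most
$$\mathbb E[\delta(1-c)]f_{k-1}(d-1)+\mathbb E[(1-\delta)c]f_k(d+1)+\mathbb E[\delta c]f_{k-1}(d)+\mathbb E[(1-\delta)(1-c)]f_k(d).$$
The four coefficients sum to one, and the first two are equal. Together with $f_{k-1}\le f_k$, this proves (10).

To evaluate $f_b(0)$, let $q_n=\binom{n+b-1}{n}2^{-n-b}$ be the mass function of $\xi_1+\dots+\xi_b$. It satisfies $(b-n)q_n=2(n+1)q_{n+1}-2nq_n$. Since $\mathbb EZ_b=0$,
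$$f_b(0)=\sum_{n<b}(b-n)q_n=2bq_b=b\binom{2b}b4^{-b}.$$

**Predictable costs.** Now $c$ is a constant and $\delta$ is Bernoulli$(c)$. Take the $\xi_i$ standard exponential and independent of $\delta$. For every real $y$,
$$\mathbb E\big(c+(1-\delta)\xi_k-y\big)_+\le\mathbb E(\xi_k-y)_+ .$$
Indeed, for $y\le c$ the left side is $1-y$, and Jensen's inequality applies. For $y>c$ it is $(1-c)\exp(c-y)\le\exp(-y)$. Substituting $y=1-d-Z_{k-1}$ and averaging gives (10). Finally, integrating the gamma density gives $f_b(0)=b^{b+1}\exp(-b)/b!$. ∎

### A.4 Proof of Theorem 3.4

Apply Lemma 3.2 with (6). The streams defining $r_j$ and $r_{j-1}$ are equal if $j$ is non-null, and otherwise differ only in coordinate $j$. By (P3), $X_j>X_{j-1}$ is possible only if $j$ is a false discovery.

Fix $x\ge X_0$ and put $b=\lfloor x\rfloor$. Suppose that $\tau_x\le t$ and $D_{\tau_x}>0$. By (9),
$$1\le V_{\tau_x}<U_{\tau_x}\le x .$$
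So $b\ge1$, and $\tau_x$ is one of the first $b$ false discovery times. It follows that the integrand in (5) is nonpositive for $x<1$. For $x\ge1$,
$$D_{\tau_x}\mathbb I(\tau_x\le t)\le(D_{\tau_x\wedge\rho_b\wedge t})_+ .$$

Put $u_b=\binom{2b}b4^{-b}$ and $m=\lfloor X_0\rfloor\vee1$. We have $\int_b^{b+1}x^{-2}dx=1/\{b(b+1)\}$ and $u_b/(b+1)=2(u_b-u_{b+1})$. Lemma 3.3 therefore bounds the integral in (5) by
$$\sum_{b\ge m}\frac{u_b}{b+1}=2u_m\le\min\left\{1,\frac2{\sqrt{\pi m}}\right\}.$$
This proves (c) and the first claim of (a). If $t\le1/\alpha$, then $X_t\le1$, so only $x<1$ contributes. This proves the second claim.

For predictable costs, the integral is at most $\sum_{b\ge1}b^b\exp(-b)/(b+1)!$. Let $T(z)$ be the power series solving $T=z\exp(T)$. Lagrange inversion gives
$$1-\exp(-T(z))=\sum_{b\ge0}\frac{b^bz^{b+1}}{(b+1)!},\qquad 0^0=1.$$
As $z\uparrow\exp(-1)$ we have $T(z)\uparrow1$. Hence $\sum_{b\ge0}b^b\exp(-b)/(b+1)!=\exp(1)-1$, which proves (b). ∎

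### A.5 Proof of Theorem 4.2(a)

Let $\beta_1=1/2$ and $\beta_2=4$. Fix $\beta_3\ge4$, an integer $m>\beta_3$ and $\eta\in(0,1/10)$, and put $\omega_0=1/(\beta_3+2)$. The stream has three stages. Stage $k$ consists of a batch of non-nulls, then $m$ null *trials*, then one null *gate*. The number of nulls does not depend on $\alpha$, so the $O(\alpha)$ terms below are uniform over sample paths.

**Batches.** All weights in a batch equal $\omega_0$. The first batch has $\lceil(\beta_1+1)/\alpha\rceil$ e-values equal to $2/(\omega_0\alpha)$. They are all rejected at zero cost.

For $k=2,3$, the batch has $\lceil(\beta_k+1-3\eta)/\alpha\rceil$ e-values equal to $1/(2\eta\omega_0)$. If the wealth on entry is below $2\eta$, none is rejected. If it is at least $5\eta/2$, all are rejected at zero cost, because then the overshoot $S_j/(2\eta)-1$ is at least $\omega_0S_j$.

We call a stage *active* if its batch is rejected. We will see that its trials then begin with wealth $\beta_k+1+O(\alpha)$. In an inactive stage all nulls equal zero, so all later stages are inactive as well.

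**Trials.** The $i$th trial has weight
$$\frac{\beta_k/m}{1+\beta_k-(i-1)\beta_k/m}.$$
In an active stage, its e-value is $1/\alpha_j$ with conditional probability $\alpha_j$, and zero otherwise. There is no overshoot, so each trial has level and cost $\beta_k/m+O(\alpha)$. The wealth after the trials is $1+O(\alpha)$.

Let $N_k$ count the rejected trials of stage $k$. Put $\sigma=1$ if $N_1\ge1$, put $\sigma=2$ if $N_1=0$ and $N_2\ge5$, and put $\sigma=3$ otherwise.

**Gates.** The gate has weight $1-\eta$, so in an active stage its level is $a=1-\eta+O(\alpha)$. Put $v=1/a$ if $\sigma=k$, and $v=(1+2\eta)/a$ if $\sigma>k$. This choice depends only on the past. The gate's e-value is $v$ with conditional probability $1/v$, and zero otherwise.

If $\sigma>k$ and the gate is rejected, the refund is $2\eta$ and the remaining wealth is $3\eta+O(\alpha)$. The next stage is then active, and its trials begin with the claimed wealth. In every other case the remaining wealth is $\eta+O(\alpha)$, and the next stage is inactive.

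**The FDR.** Assumption 2.1 holds, and all levels are below one for small $\alpha$. Suppose that the gates of stages $1,\dots,\sigma$ are rejected. At the end of the stream we then have $V_t=\sum_{k\le\sigma}(N_k+1)$ and $\alpha R_t\le\sum_{k\le\sigma}(\beta_k+1)+O(\alpha)$. Hence
$$\liminf_{\alpha\to0}\frac{\mathrm{FDR}(t)}\alpha\ge\left(\frac{1-\eta}{1+2\eta}\right)^3\mathbb E\left[\frac{\sum_{k\le\sigma}(N_k+1)}{\sum_{k\le\sigma}(\beta_k+1)}\right],$$
where on the right the $N_k$ are independent $\mathrm{Binomial}(m,\beta_k/m)$ variables.

As $m\to\infty$ these converge to $\mathrm{Poisson}(\beta_k)$ variables, with bounded second moments. As $\beta_3\to\infty$, the conditional mean of the ratio given $\sigma=3$ tends to one. Letting also $\eta\to0$, the right side tends to
$$1+\frac{\mathbb E(N_1-\frac12)_+}{3/2}+\exp(-\tfrac12)\,\frac{\mathbb E(N_2-\frac92)_+}{13/2}.$$
Here $\mathbb E(N_1-\frac12)_+=\frac12\exp(-\frac12)$ and $\mathbb E(N_2-\frac92)_+=\frac{359}6\exp(-4)-\frac12$. The limit exceeds $1.257$, so suitable fixed $\beta_3$, $m$ and $\eta$ prove the claim. ∎

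### A.6 Proof of Theorem 4.2(b)

Fix $x$, put $v=x^{1/4}$, and let $\alpha\to0$ with $\omega=\alpha^2$. Implied constants may depend on $x$. Both procedures use the level $\omega S_j$ and pay at most this level. They pay exactly the level when there is no overshoot. We use only these facts. The stream will have length $t=O(\alpha^{-2})$, so every level is at most $\omega\alpha t=O(\alpha)$.

**First batch.** Start with $\lceil x/\alpha\rceil$ non-nulls equal to $\alpha^{-4}$. All are rejected, at total cost $O(\alpha)$. The wealth is then a deterministic number $s=x+O(\alpha)$.

**First null block.** Put $s_i=s(1-\omega)^i$. Let $n_1$ and $n_2$ be the first indices with $s_i\le v$ and $s_i\le v/3$, respectively. Take independent $B_i\sim\mathrm{Bernoulli}(\omega s_{i-1})$. Put $N=\sum_{i\le n_1}B_i$ and $\mu=\mathbb EN$, so that $\mu\to x-v$.

The block has $n_2$ nulls. The $i$th equals $B_i$ divided by the current level, except that it equals zero if $i>n_1$ and $N\ge\mu$. The current level is at least $\omega s_{i-1}$, so these are conditionally valid e-values.

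There is no overshoot, so the wealth after the block is $s_{n_2}(1+\alpha Y)$, where
$$Y=Y_1+Y_2\,\mathbb I(N<\mu),\qquad Y_1=\sum_{i\le n_1}\frac{B_i}{s_i},\qquad Y_2=\sum_{n_1<i\le n_2}\frac{B_i}{s_i}.$$
We have $\mathbb EY_2\to\log3>1$ and
$$\operatorname{Var}Y_1+\operatorname{Var}Y_2\le\sum_{i\le n_2}\frac{s_{i-1}-s_i}{s_i^2}\le\frac3v+o(1).$$
Put $z=\mathbb EY_1+1/2$ and $A=\{Y\ge z\}$. If $Y_1$ and $Y_2$ are both within $1/4$ of their means, then $A$ occurs exactly when $N<\mu$. Chebyshev's inequality gives
$$\mathbb P\big(A\,\triangle\,\{N<\mu\}\big)\le48/v+o(1).\tag{11}$$

**Second batch.** Put $s^*=s_{n_2}(1+\alpha z)$, and append $\lceil x^2/\alpha\rceil$ non-nulls equal to $1/(\omega s^*)$. On $A^c$ none is rejected. On $A$ all are rejected, because a rejection leaves wealth at least $(1-\omega)s^*+\alpha\ge s^*$. The wealth after the batch is then at least a deterministic number $s'=x^2-O(\alpha)$.

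**Second null block.** Append a null for each $i\ge1$ with $s'(1-\omega)^{i-1}>1$. On $A^c$ it equals zero. On $A$ it equals a fresh $\mathrm{Bernoulli}(\omega s'(1-\omega)^{i-1})$ variable divided by the current level. Given $A$, the expected number of rejections in this block tends to $x^2-1$.

**The FDR.** Up to $O(\alpha(1+V_t))$, the quantity $\alpha R_t$ equals $x$ on $A^c$ and $x+x^2$ on $A$. Also $\mathbb EV_t^2=O(1)$. Therefore
$$\frac{\mathrm{FDR}(t)}\alpha\ge\Big(1-\frac1x\Big)\mathbb P(A)+\frac{\mathbb E[N\,\mathbb I(A^c)]}x-o(1)\ge1+\frac{\mathbb E[(N-\mu)\mathbb I(A^c)]-v-1}{x}-o(1).$$
By (11) and the Cauchy–Schwarz inequality,
$$\mathbb E[(N-\mu)\mathbb I(A^c)]\ge\mathbb E(N-\mu)_+-\sqrt{48x/v}-o(1).$$
As $\alpha\to0$, $N$ converges to a $\mathrm{Poisson}(x-v)$ variable, with bounded second moments. By the central limit theorem, the limit of $\mathbb E(N-\mu)_+$ is asymptotic to $\sqrt{x/(2\pi)}$ as $x\to\infty$. Both $v$ and $\sqrt{x/v}$ are of smaller order, and $1/\sqrt{2\pi}>1/3$. This proves the lower bound.

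If all nulls are zero, then $Y=0<z$, so $r_0=\lceil x/\alpha\rceil$. For LORD++, the p-values $\min\{1,1/e_j\}$ satisfy Assumption 2.1 by Markov's inequality. ∎

### A.7 Proof of Theorem 4.3(a)

Apply Lemma 3.2 with (6), and split the integral at $x=1$.

**Step 1: a bound on $\theta_j$.** Fix a null $j$ and condition on $\mathcal G_{j-1}$. Write $a=\alpha_j$ and $q=\mathbb E\delta_j\le a$. We have $(1-\lambda)C_j\ge a(1-\delta_j)(1-\lambda e_j)$ and $\mathbb E[(1-\delta_j)e_j]\le1-q/a$. Hence
$$(1-\lambda)\,\mathbb EC_j\ge(1-\lambda)a+(\lambda-a)q\ge(1-a)q .$$
Thus $(1-a)\theta_j\le1-\lambda$. Since $\theta_j\le1$, it follows that $\theta_j\le1-\lambda+\alpha_j$.

For $j\le\tau_x$ we have $\alpha_j\le S_j\le X_{j-1}\le x$. By (9), on $\{\tau_x\le t\}$,
$$D_{\tau_x}\le U_{\tau_x}\le(1-\lambda+x)\,x.\tag{12}$$

**Step 2: the probability that $X$ moves.** Let $\alpha_j^0$ be the levels obtained when all nulls are zero. They are $\mathcal G_0$-measurable, and (P1) gives $\sum_{j\in\mathcal H_0,\,j\le t}\alpha_j^0\le X_0$. Suppose that $e_j<1/(K\alpha_j^0)$ for every null $j\le t$. By induction, the actual run then has the same levels, costs and decisions as the run with zero nulls, so $X_t=X_0$. Markov's inequality gives
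$$\mathbb P(\tau_x\le t)\le\min\{1,KX_0\}\qquad(x\ge X_0).\tag{13}$$

**Step 3: the range $x<1$.** This range is empty unless $X_0<1$. By (12) and (13), it contributes at most
$$(1-\lambda)\min\{1,KX_0\}\log(1/X_0)+1 .$$
If $X_0\ge1/L$, then $\log(1/X_0)\le\log L$. Otherwise $L=K$, because $X_0\ge\alpha$. In that case $KX_0<1$ and
$$KX_0\log\frac1{X_0}\le\log K+KX_0\log\frac1{KX_0}\le\log K+1.$$
So the contribution is at most $(1-\lambda)\log L+2$.

**Step 4: the range $x\ge1$.** Put $\sigma=\tau_x\wedge t$. We have $c_j\le1/(1-\lambda)$ and $\mathbb EV_\sigma=\mathbb EU_\sigma\le x$. By orthogonality of martingale increments,
$$\mathbb ED_\sigma^2\le\mathbb E\Big[V_\sigma+\sum_{j\le\sigma}c_j^2\Big]\le\frac{2x}{1-\lambda}.$$
Since $\mathbb ED_\sigma=0$, we get $\mathbb E(D_\sigma)_+=\frac12\mathbb E|D_\sigma|\le\frac12\sqrt{2x/(1-\lambda)}$. This range therefore contributes at most $\sqrt{2/(1-\lambda)}$, which proves the first claim.

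Under (1) alone, (8) gives (4) for the filtration $(\mathcal F_j)$. Use that filtration and $X_j=\alpha(R_j\vee1)$, so that $X_0=\alpha$. Steps 1 and 4 are unchanged. In Step 3, replace (13) by the trivial bound one. ∎

### A.8 Proof of Theorem 4.3(b) and (c)

By part (a), only the lower bounds remain.

**Parameters.** Fix $m$ with $\varepsilon=(1-\omega)^m\le1/2$. Put $\kappa=1-(1-\lambda)\omega$, so that $\kappa>1-\omega$, and fix $\ell$ with
$$3(1-\omega)^\ell<\varepsilon\kappa^\ell.\tag{14}$$
Define
$$M=\frac1{(1-\lambda)\omega\varepsilon\kappa^\ell},\qquad b=\max\Big\{1,\Big\lceil\frac M{K\alpha}\Big\rceil\Big\},\qquad w=\alpha b,\qquad s_*=w\varepsilon\kappa^\ell .$$
Then $M/K\le w\le(M+1)/L$. Assume $3w<\lambda$. This holds for large $L$, and also when $K=\infty$ and $\alpha<\lambda/3$. The wealth will never exceed $3w$, so all levels are below $\lambda$. Note that an e-value equal to $M/w$ is rejected exactly when the wealth is at least $s_*$.

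**The stream.** There are $n$ stages. Each consists of $b$ non-nulls, then $m$ null *trials*, then $\ell$ null *markers*. The non-null e-values equal $M/\alpha$ in the first stage and $M/w$ afterwards. If $K=\infty$, then $w=\alpha$ and these values coincide.

Until the first false discovery, a trial equals $1/\alpha_j$ with conditional probability $\alpha_j$ and zero otherwise, and a marker equals $1$. After the first false discovery, every null equals zero. Assumption 2.1 holds.

**Before a false discovery.** We claim that each batch is rejected and leaves wealth in $[w,2w]$. A rejected non-null costs nothing, because its e-value exceeds $1/\lambda$. The first batch is rejected and leaves wealth $w$.

Suppose that a batch leaves wealth $S\in[w,2w]$. A zero multiplies the wealth by $1-\omega$, so the trials leave $\varepsilon S$. While the wealth is at least $s_*$, the level is at least $w/M\ge1/K$. A marker therefore receives the discount and multiplies the wealth by $\kappa$. The stage ends with wealth $\varepsilon\kappa^\ell S\in[s_*,w]$. The next batch is then rejected and adds $w$, which proves the claim.

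Along the path with no rejected trial, the trial levels of a stage sum to $(1-\lambda)(1-\varepsilon)S$. Given no earlier false discovery, the stage thus produces one with probability at least
$$p=1-\exp\{-(1-\lambda)(1-\varepsilon)w\}.$$

**After a false discovery.** The wealth is at most $2w+\alpha\le3w$. The $\ell$ markers of the current stage are now zeros. By (14), they reduce the wealth below $s_*$, and nothing is rejected again. If the false discovery occurs in stage $r$, the final FDP is
$$\frac1{rb+1}\ge\frac1{b(r+1)}.$$

**The FDR.** The stage of the first false discovery is stochastically no larger than a geometric variable with parameter $p$. Letting $n\to\infty$ gives
$$F(\alpha,K)\ge\frac1b\sum_{r\ge1}\frac{p(1-p)^{r-1}}{r+1}=\frac{\Psi(p)}b.\tag{15}$$
Let $L\to\infty$ with $m$ and $\ell$ fixed. Then $p\le w\le(M+1)/L$ and $p/b\sim(1-\lambda)(1-\varepsilon)\alpha$. So the right side of (15) is at least
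$$(1-o(1))(1-\lambda)(1-\varepsilon)\,\alpha\log L.$$
Since $\varepsilon$ can be arbitrarily small, (b) follows. For $K=\infty$ we have $b=1$ and $w=\alpha$, and letting $\varepsilon\to0$ in (15) gives the first claim of (c).

**SAFFRON.** Take $b=1$ and $w=\alpha$, fix $m$ and $n$, and choose $k$ with $3(1-\omega)^k<\varepsilon$. For $\ell\ge k$, redefine $s_*=\alpha\varepsilon(1-\omega)^{\ell-k}$, and give every non-null the e-value $1/\{(1-\lambda)\omega s_*\}$. Before the first false discovery, let each marker equal $1/\lambda$ with probability $\lambda$ and zero otherwise, using independent coins. Apply SAFFRON to $p_j=\min\{1,1/e_j\}$. These p-values satisfy Assumption 2.1 by Markov's inequality.

A zero e-value multiplies the wealth by $1-\omega$, and every nonzero e-value in this stream costs nothing. Suppose that at least $k$ of the $\ell$ coins succeed in each of the $n$ stages. Before a false discovery, each stage then ends with wealth in $[s_*,\alpha]$. The stage containing the false discovery ends with wealth at most $3\alpha(1-\omega)^\ell<s_*$. Conditionally on such coins, the preceding bounds on the stage probability and on the FDP are unchanged.

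The condition on the coins has probability tending to one as $\ell\to\infty$. Letting $\ell\to\infty$, then $n\to\infty$, then $\varepsilon\to0$ proves the second claim of (c). ∎
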